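\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\renewcommand{\O}{\mathcal{O}}

\begin{document}

\title{Generalization for Adaptive Data Analysis\\ under Reshuffling and Markov Chain Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling protects a dataset against an adaptive analyst. If each query is evaluated on a fresh random record and returns one bit, then $n$ records withstand about $n^2$ queries with no added noise \cite{blanc}. This guarantee needs independent draws, whereas training pipelines reshuffle the data once per epoch and decentralized systems reach it by a random walk. For these schemes, the best noise-free guarantee known to us is about $n$ queries. In this paper, we decide whether the quadratic guarantee extends to them. For random reshuffling it does: at every batch size, the number of epochs needed to overfit is $n$ up to logarithmic factors, although the mechanism is neither private nor leave-one-out stable. For Markov chains, where a query may use the address of the current record, it does not. Let $\theta(d)=2\log d/\log(qd)$ for queries with $q$ possible answers. A chain with second singular value at most $\lambda\le1/(2q)$ withstands about $n^{\theta(\lambda^{-2})}$ queries, and about $n^{\theta(d)}$ queries suffice to overfit on a $d$-regular expander. On Ramanujan graphs the two exponents agree up to replacing $d$ by $d/4$. A constant amount of noise in the answers restores the quadratic guarantee on good expanders.
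\end{abstract}

\section{Introduction}

Datasets in machine learning are used many times, and each use is informed by the results of the earlier ones. Classical generalization bounds do not cover such reuse. Adaptive data analysis \cite{dwork-stoc,hardt-ullman} asks how many adaptively chosen queries a sample of size $n$ can answer before the analyst finds a statistic on which the sample misrepresents the population. Counting the bits in the transcript shows that about $n$ one-bit answers are always safe \cite{dwork-nips}. Adding calibrated noise raises this number to about $n^2$ \cite{dwork-stoc,bassily}.

Blanc \cite{blanc} proved that added noise is unnecessary. If every query sees a uniformly random batch of $w$ records and has few possible answers, then about $n^2/w$ queries are safe. This result is attractive because stochastic algorithms already subsample their data for computational reasons. However, it requires a new independent batch for each query, and the sampling schemes in common use do not provide one. A standard data loader permutes the records and then reads through all of them, which is known as \emph{random reshuffling}. A decentralized method passes a token between neighboring nodes, so that the records are read along a \emph{Markov chain} \cite{sun,wang}. This leaves the following question.
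\begin{center}
\emph{Does subsampling still suffice for adaptive data analysis when the batches are dependent?}
\end{center}

The existing analysis shows that removing one record has little effect on the distribution of the answers. Under reshuffling this is false: an analyst who repeats one query for a whole epoch learns its exact sum over the dataset. Under Markov sampling, the answers carry information about the position of the chain, which the analyst can use to aim later queries.

\medskip
\noindent{\bf Main contribution:} We answer the question for both schemes. Table~\ref{tab} summarizes the results.

$\bullet$ We prove that $K$ epochs of random reshuffling, with arbitrary $q$-ary queries on batches of any size, reveal $\O(qK\log^3n)$ nats about the data. The generalization error is therefore $\tilde\O(\sqrt{qK/n})$, as it is for independent batches. For constant $q$, the resulting number of safe epochs is optimal up to logarithmic factors. The proof shows that an answer which reveals much about the dataset must also reveal something about a small random part of it.

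$\bullet$ For Markov sampling, we bound the information revealed in terms of how well an observer can locate the chain. This gives a guarantee of about $n^{\theta(\lambda^{-2})}$ queries without noise, and about $n^2$ queries with randomized response. The chain need not be reversible.

$\bullet$ We give an attack that overfits with about $n^{\theta(d)}$ queries on an expander of degree $d$. Hence a chain that mixes in $\O(\log n)$ steps can lose a polynomial factor against independent sampling. The attack uses queries that read the address of the current record. Such queries give no comparable advantage under independent sampling or reshuffling.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Sampling scheme & Necessary & Sufficient & Reference\\
\midrule
Any scheme & $n$ & & \cite{dwork-nips}\\
Independent batches & $n^2/w$ & & \cite{blanc}\\
Random reshuffling & $n^2/w$ & $n^2/w$ & Theorems~\ref{thm:rr} and \ref{thm:rr-attack}\\
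Single shuffle & $n$ & $n$ & Theorem~\ref{thm:rr-attack}\\
Markov chain of degree $d$, $\lambda\le1/4$ & $n^{\theta(\lambda^{-2})}$ & $n^{\theta(d)}$ & Theorems~\ref{thm:mc} and \ref{thm:mc-attack}\\
Markov chain with noise, $\lambda\le1/288$ & $n^2$ & & Theorem~\ref{thm:mc}\\
\bottomrule
\end{tabular}
\caption{Number of binary queries necessary and sufficient to overfit, up to logarithmic factors.}\label{tab}
\end{table}

\noindent{\bf Organization of the paper:} Subsection~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} sets up the model. Sections~\ref{sec:rr} and \ref{sec:mc} treat reshuffling and Markov sampling. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\subsection{Related Work}\label{sec:related}

\noindent{\bf Adaptive Data Analysis.} Differential privacy yields mechanisms that answer about $n^2$ statistical queries \cite{dwork-stoc,bassily}, and efficient mechanisms cannot do substantially better in general \cite{hardt-ullman,steinke-ullman}. Mutual information controls the bias of an adaptively chosen statistic \cite{russo,xu}. It is in turn controlled by average leave-one-out stability in KL divergence \cite{feldman-steinke}, which is the route taken in \cite{blanc}. Subsampling combined with noise was studied in \cite{fish}, and the necessity of randomness in \cite{cohen}. The work \cite{kontorovich} allows dependence among the records. In our setting the records are independent, and the dependence is in the order of access.

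\noindent{\bf Privacy Amplification.} Shuffling amplifies the privacy of adaptively chosen local randomizers \cite{erlingsson,clones}. This gives a guarantee of about $n$ epochs when the batches are single records and every answer is already locally private. It says nothing about exact answers. Privacy gains from random walks were studied in \cite{cyffers}, again with added noise and for an observer who sees only part of the transcript.

\noindent{\bf Learning with Markov Sampling.} The convergence of Markov chain gradient methods was analyzed in \cite{sun}. For convex losses, \cite{wang} showed that their on-average stability bounds do not depend on the chain. The argument averages over the perturbed record and uses that exactly one record is visited at each step. We use this averaging for the posterior distribution of the chain. Theorem~\ref{thm:mc-attack} shows that, for general analysts, the resulting bound has to depend on the chain.

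\section{Problem Setting and Target of Analysis}\label{sec:setting}

\noindent{\bf Adaptive Queries.} Let $S=(z_1,\ldots,z_n)$ consist of $n\ge2$ independent records from a distribution $\D$ on $\Z$. A \emph{batch} $B$ is an ordered tuple of $w$ distinct indices in $[n]$, and $S_B$ is the corresponding tuple of records. A \emph{$q$-ary query}, where $q\ge2$, is a map $\phi$ from pairs $(B,S_B)$ to $[q]$, which may use fresh private randomness. It is \emph{anonymous} if it depends only on $S_B$. Our generalization bounds hold for all queries, anonymous or not.

A sampling scheme generates batches $B_1,\ldots,B_T$ independently of $S$. At step $t$ the analyst chooses a query $\phi_t$ based on the earlier answers $y_{<t}$ and receives $y_t=\phi_t(B_t,S_{B_t})$. The analyst knows $\D$ and the scheme and has unlimited computing power, but observes only the transcript $Y=(y_1,\ldots,y_T)$. In the upper bounds we take the analyst to be deterministic. The randomized case follows by conditioning on its coins.

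\medskip
\noindent{\bf Target of Analysis.} We want to know whether the sample is still representative after the interaction.

\begin{definition}[Generalization error]
After seeing $Y$, the analyst outputs tests $\psi_1,\ldots,\psi_N:\Z\to[0,1]$. Its generalization error is
\[
\gen=\E\Big[\max_{j\in[N]}\Big|\frac1n\sum_{i=1}^n\psi_j(z_i)-\E_{z\sim\D}[\psi_j(z)]\Big|\Big].
\]
The analyst \emph{overfits} if $N=1$ and $\gen\ge1/2$.
\end{definition}

We write $H$ for entropy, $I$ for mutual information and $\law$ for the law of a random variable. Logarithms are natural, and $\O(\cdot)$ hides universal constants. By Lemma~\ref{lem:gen}, a bound on $I(S;Y)$ gives a bound on $\gen$.

\medskip
\noindent{\bf Sampling Schemes.} Let $m=\lfloor n/w\rfloor$. Under \emph{random reshuffling}, each epoch draws a new uniform permutation of $[n]$ and cuts its first $mw$ entries into $m$ consecutive batches. Under \emph{single shuffle}, all epochs use the same permutation. Under \emph{Markov sampling}, $w=1$ and $B_t=(i_t)$ for a chain $\{i_t\}$ of the following kind.

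\begin{assumption}\label{ass:mc}
The chain $\{i_t\}$ starts from the uniform distribution on $[n]$. Its transition matrix $P$ is doubly stochastic, and the spectral norm of $P-\frac1n\mathbf 1\mathbf 1^\top$ is at most $\lambda\in(0,1)$.
\end{assumption}

\begin{remark}
In a decentralized system a query is evaluated by the node that holds the token, and that node knows its own address. This is why we allow $\phi_t$ to depend on $i_t$. Querying only every $r$-th step of the walk replaces $\lambda$ by $\lambda^r$, so the conditions on $\lambda$ below can always be met by thinning.
\end{remark}

\section{Results for Random Reshuffling}\label{sec:rr}

\subsection{Information and Generalization Bounds}

Our first theorem shows that a whole epoch reveals only about $q$ nats, however many queries it contains. It is proved in Appendix~\ref{app:rr}.

\begin{theorem}[Generalization under reshuffling]\label{thm:rr}
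Let $1\le w\le n$. For every analyst who asks $q$-ary queries during at most $K$ epochs of random reshuffling,
\[
I(S;Y)\le35\,qK\log^3(em)\qquad\text{and}\qquad
\gen\le\sqrt{\frac{35\,qK\log^3(em)+\log(2N)}{2n}}.
\]
\end{theorem}

\begin{remark}
With $T=Km$ queries the information bound is $\tilde\O(Tqw/n)$. This is the order obtained in \cite{blanc} for independent batches. For single records and binary answers, counting bits gives $I(S;Y)\le Kn\log2$, which is useless after one epoch. Theorem~\ref{thm:rr} is nontrivial for up to order $n/\log^3n$ epochs.
\end{remark}

\begin{remark}
Leave-one-out stability cannot prove Theorem~\ref{thm:rr}. Let the records be uniform bits and $w=1$, and let every query return its record. After one epoch, each record is determined by the transcript and the other records. We argue in the opposite direction. Lemma~\ref{lem:two} shows that an answer which reveals $\iota$ nats about $S$ also reveals order $\iota^2/q$ nats about an independent batch, up to an error caused by the dependence. Over the entire interaction, such a batch receives at most a $1/m$ share of the information. Thus $I(S;Y)$ satisfies a quadratic inequality. Lemma~\ref{lem:half} bounds the error over half a pass.
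\end{remark}

\begin{remark}
Theorem~\ref{thm:rr} covers every training algorithm that extracts one of $q$ symbols from each minibatch. An example with $q=2$ is the method that proposes two parameter vectors and keeps the one with the smaller minibatch loss. For any loss with values in $[0,1]$, its generalization gap after $K$ reshuffled epochs is $\tilde\O(\sqrt{K/n})$. No convexity, smoothness or bound on the dimension is needed. As in \cite{blanc}, the linear dependence on $q$ excludes methods that release full gradients.
\end{remark}

\subsection{Optimality}

The next theorem records two elementary attacks. The proof is in Appendix~\ref{app:rr-attack}.

\begin{theorem}[Attacks on shuffling]\label{thm:rr-attack}
Suppose $w$ divides $n$. Let $b=\lceil\log_2(2n)\rceil$ and let $\D$ be uniform on $\{0,1\}^b$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Random reshuffling) An analyst can overfit with anonymous binary queries in $2nb$ epochs.
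\item (Single shuffle) An analyst can overfit with anonymous binary queries in $wb$ epochs, that is, with $nb$ queries.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:rr} and part (a), the number of reshuffled epochs needed to overfit with binary queries lies between $\Omega(n/\log^3n)$ and $\O(n\log n)$. Part (b) shows that the permutation has to be redrawn. Keeping one permutation secret gains at most a logarithmic factor over counting bits.
\end{remark}

\section{Results for Markov Chain Sampling}\label{sec:mc}

\subsection{Information and Generalization Bounds}

We measure how well the chain can be located by an observer who knows the data and sees the answers both before and after the step in question.

\begin{definition}[Collision probability]
The collision probability of an analyst is
\[
\gamma=\max_{1\le s\le t\le T}\E\Big[\sum_{v=1}^n\Pr(i_s=v\mid S,y_{\le t})^2\Big]\in[1/n,1].
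\]
\end{definition}

\begin{theorem}[Information via collision probability]\label{thm:collision}
Suppose Assumption~\ref{ass:mc} holds with $\lambda\le1/(2q)$, and $q\le n$. Every analyst who asks $T$ queries with answers in $[q]$ satisfies $I(S;Y)=\O(T\gamma\log^3n)$.
\end{theorem}

Bounding $\gamma$ for all analysts gives the generalization bounds. For $d>1$, let
\[
\theta(d)=\frac{2\log d}{\log(qd)}=2-\frac{2\log q}{\log(qd)}.
\]

\begin{theorem}[Generalization under Markov sampling]\label{thm:mc}
Suppose Assumption~\ref{ass:mc} holds and $q\le n$. Consider any analyst who asks $T$ queries with answers in $[q]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Noise-free case) If $\lambda\le1/(2q)$, then $\gamma\le4q^3n^{1-\theta(\lambda^{-2})}$ and
\[
\gen=\O\bigg(\sqrt{\frac{q^3T\log^3n}{n^{\theta(\lambda^{-2})}}+\frac{\log(2N)}{n}}\bigg).
\]
\item (Noisy case) Suppose that each answer is independently replaced, with probability $1/2$, by a uniform element of $[q]$. If $\lambda\le1/(72q^2)$, then $\gamma\le36q^2/n$ and
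\[
\gen=\O\bigg(\sqrt{\frac{q^2T\log^3n}{n^2}+\frac{\log(2N)}{n}}\bigg).
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:collision} and \ref{thm:mc} are proved in Appendices~\ref{app:collision} and \ref{app:mc}.

\subsection{Optimality}

The exponent in the noise-free case is smaller than $2$. The following attack shows that this loss is real. Its proof is in Appendix~\ref{app:mc-attack}.

\begin{theorem}[Attack on sparse chains]\label{thm:mc-attack}
Suppose Assumption~\ref{ass:mc} holds with $\lambda\le1/2$, and every row and every column of $P$ has at most $d$ nonzero entries. Let $d\ge2q$ and $n\ge400q$. There are a distribution $\D$ and an analyst who overfits with $\O(q^3n^{\theta(d)}\log^2n)$ queries with answers in $[q]$.
\end{theorem}

\begin{remark}
The walk on a non-bipartite Ramanujan graph of degree $d$ \cite{lps} satisfies Assumption~\ref{ass:mc} with $\lambda=2/\sqrt d$. For fixed $q$ and $d\ge16q^2$, the number of queries needed to overfit therefore lies between $n^{\theta(d/4)}$ and $n^{\theta(d)}$, up to logarithmic factors. Both exponents equal
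\[
2-\frac{2\log q}{\log(qd)}+\O\Big(\frac{\log q}{\log^2d}\Big),
\]
so the loss against independent sampling is determined including its leading constant. When $\log d\ge\sqrt{\log n}$, the two bounds match up to logarithmic factors.
\end{remark}

\begin{remark}
Under independent sampling, an analyst who wants one bit of a particular record waits about $n$ steps for it. On a sparse graph the analyst can wait for polynomially many records at once. The answers before a visit tell it which group of these records the walk is approaching, and the answers after the visit tell it which member of the group was visited. The attack relies on recognizing a rare answer, which is why noise defeats it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Random reshuffling protects against adaptive overfitting as well as independent subsampling does, up to logarithmic factors and at every batch size. A random walk on a good expander supports polynomially more than $n$ queries, but polynomially fewer than $n^2$ if its degree is bounded and no noise is added. Two questions about Markov sampling remain open. The first is the exact exponent at constant degree, including the range $1/(2q)<\lambda<1/\sqrt q$ that Theorem~\ref{thm:mc} does not cover. The second is whether Theorem~\ref{thm:mc}(a) can be improved for anonymous queries, to which our attack does not apply.

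\appendix
\numberwithin{equation}{section}

\bigskip
\begin{center}
\Large\bf Appendix
\end{center}

\section{Technical Lemmas}

The first three lemmas are known.

\begin{lemma}[\cite{russo,xu}]\label{lem:gen}
We have $\gen\le\sqrt{(I(S;Y)+\log(2N))/(2n)}$.
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality and Hoeffding's lemma give $\beta\gen\le I(S;Y)+\log(2N)+\beta^2/(8n)$ for every $\beta>0$. Optimize over $\beta$.
\end{proof}

\begin{lemma}[\cite{bu,feldman-steinke}]\label{lem:indep}
Let $S_{-i}$ be $S$ without $z_i$. For every finite-valued random variable $V$ and every fixed partition $U_1,\ldots,U_a$ of $[n]$,
\[
\sum_{c=1}^aI(S_{U_c};V)\le I(S;V)\le\sum_{i=1}^nI(z_i;V\mid S_{-i}).
\]
\end{lemma}
\begin{proof}
Expand $I(S;V)$ by the chain rule. Since the records are independent, conditioning on further records can only increase each term.
\end{proof}

For probability vectors $p,p'$, let $\hel^2(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$. Note that $\hel^2(p,p')\le\sum_a|p(a)-p'(a)|\le2$.

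\begin{lemma}[\cite{birge}]\label{lem:hel}
If $p\le Cp'$ entrywise, then $\KL(p\|p')\le(2+\log C)\,\hel^2(p,p')$.
\end{lemma}

The next lemma is our main tool for reshuffling.

\begin{lemma}[Two answers]\label{lem:two}
Let $y,y'\in[q]$ be conditionally independent given a random variable $X$, with conditional laws $\pi_X$ and $p_X$. Then
\[
I(X;y)\le\E[\KL(\pi_X\|p_X)]+\sqrt{2eq\,I(y;y')}.
\]
\end{lemma}
\begin{proof}
We may assume that the expected divergence is finite. Let $\bar\pi$ and $\bar p$ be the laws of $y$ and $y'$. Sums over $a$ are restricted to $\bar\pi(a)>0$. For such $a$ the following quantities are finite:
\[
s_a=\log\frac{\bar\pi(a)}{\bar p(a)},\qquad u_a=\log\frac{\E[\pi_X(a)p_X(a)]}{\bar\pi(a)\bar p(a)}.
\]
The function $g(x)=x-1+e^{-x}$ is nonnegative, and it is increasing on $[0,\infty)$. Put $v_a=u_a-g(s_a)$. By Jensen's inequality,
\begin{equation}\label{eq:two}
I(X;y)-\E[\KL(\pi_X\|p_X)]=\sum_a\E\Big[\pi_X(a)\log\frac{p_X(a)}{\bar\pi(a)}\Big]\le\sum_a\bar\pi(a)(u_a-s_a)\le\sum_a\bar\pi(a)v_a,
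\end{equation}
where the last step uses $\sum_a\bar\pi(a)(1-e^{-s_a})=1-\sum_a\bar p(a)\ge0$.

Next, write $I(y;y')$ as the sum over all pairs $(a,a')$ of the nonnegative terms $r\log(r/r_0)-r+r_0$, where $r=\Pr(y=a,y'=a')$ and $r_0=\bar\pi(a)\bar p(a')$. The term with $a'=a$ equals $\bar\pi(a)^2e^{u_a-s_a}g(u_a)$. If $v_a>0$, then $u_a\ge v_a$ and $u_a-s_a\ge v_a-1$. In that case the term is at least
\[
\bar\pi(a)^2e^{v_a-1}g(v_a)=\frac{\bar\pi(a)^2}{e}\int_0^{v_a}xe^x\,dx\ge\frac{\bar\pi(a)^2v_a^2}{2e}.
\]
Hence $\sum_{a:v_a>0}\bar\pi(a)^2v_a^2\le2e\,I(y;y')$. Applying the Cauchy--Schwarz inequality to \eqref{eq:two} finishes the proof.
\end{proof}

For a random subset $R$ of fixed size in a ground set $A$, let $\Delta(R\mid V)=\log\binom{|A|}{|R|}-H(R\mid V)$. This is the expected KL divergence of $\law(R\mid V)$ from the uniform law. The last lemma is a special case of the entropy contraction in \cite{cryan}. We include a short proof.

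\begin{lemma}\label{lem:slice}
Let $|R|=r\ge1$. Given $(R,V)$, let $R'$ be a uniformly random subset of $R$ of size $s$. Then $\Delta(R'\mid V)\le\frac sr\Delta(R\mid V)$.
\end{lemma}
\begin{proof}
It suffices to treat a fixed value of $V$. List $R$ in uniformly random order as $x_1,\ldots,x_r$, and let $\delta_k=\log(|A|-k+1)-H(x_k\mid x_{<k})$. Then $\Delta(R')=\sum_{k\le s}\delta_k$ and $\Delta(R)=\sum_{k\le r}\delta_k$, so it is enough to show that $\delta_k\le\delta_{k+1}$.

Condition on $x_{<k}$. The distinct elements $x_k$ and $x_{k+1}$ have the same law $\nu$, which is supported on $n'=|A|-k+1$ points. Entropy is at most cross entropy, so
\[
H(x_{k+1}\mid x_k)\le\E\log\frac{1-\nu(x_k)}{\nu(x_{k+1})}\le H(x_k)+\log\Big(1-\sum_x\nu(x)^2\Big)\le H(x_k)+\log\frac{n'-1}{n'}.
\]
Averaging over $x_{<k}$ gives the claim.
\end{proof}

\section{Proofs for Random Reshuffling}

\subsection{Proof of Theorem~\ref{thm:rr}}\label{app:rr}

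We first compare half a pass through a fixed set of records with independent sampling from that set.

\begin{lemma}[Half a pass]\label{lem:half}
Fix $S$ and a set $A\subseteq[n]$ of size $aw$, where $1\le a\le m$. Cut a uniformly random ordering of $A$ into batches $B_1,\ldots,B_a$, and let an analyst query the first $k=\lceil a/2\rceil$ of them. Let $R_t$ be the set of indices in $B_t,\ldots,B_a$. Let $p_t$ be the law of the answer to $\phi_t$ on a fresh uniform batch from $A$, and put $\kappa_t=\E[\KL(\law(y_t\mid y_{<t})\|p_t)]$. Then
\[
\Delta(R_{k+1}\mid y_{\le k})+\sum_{t=1}^k\kappa_t\le4q\log^2(em).
\]
\end{lemma}
\begin{proof}
Let $c=q\log(em)$ and $J_t=\Delta(R_t\mid y_{<t})$. Since $R_t$ is uniform, $J_t=I(R_t;y_{<t})$.

Fix $t\le s\le k$. Put $j=s-t+1$, and let $W$ be the set of indices in $B_t,\ldots,B_s$. Given $(W,R_{s+1},y_{<t})$, the batch $B_t$ is uniform in $W$. Given $(R_t,y_{<t})$, the set $W$ is a uniform subset of $R_t$. Data processing and Lemma~\ref{lem:slice} therefore give
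\begin{equation}\label{eq:W}
I(R_{s+1};y_t\mid y_{<t})\le I(W;y_t\mid y_{<t}),\qquad \Delta(W\mid y_{<t})\le\frac{j}{a-t+1}J_t.
\end{equation}

We now condition on auxiliary answers, in the manner of correlation rounding \cite{raghavendra}. Let $\xi=(\xi_1,\ldots,\xi_j)$ be the answers to $\phi_t$ on $j$ further independent uniform batches from $W$, and write $\xi_{j+1}=y_t$. Given $(W,y_{<t})$, these $j+1$ variables are i.i.d. The histogram of $\xi$ is thus a sufficient statistic for $W$, and it takes at most $(j+1)^q$ values. Hence $I(W;\xi\mid y_{<t})\le c$. By exchangeability, the quantities
\[
I(W;\xi_l\mid\xi_{<l},y_{<t})=H(\xi_l\mid\xi_{<l},y_{<t})-H(\xi_1\mid W,y_{<t})
\]
are nonincreasing in $l$. The first $j$ of them sum to at most $c$, so
\begin{equation}\label{eq:pin1}
I(W;y_t\mid\xi,y_{<t})\le c/j.
\end{equation}
Since $B_t$ is a uniformly ordered uniform subset of $W$, data processing and Lemma~\ref{lem:slice} also give
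\begin{equation}\label{eq:pin2}
\E[\KL(\law(y_t\mid\xi,y_{<t})\|p_t)]\le\frac{\Delta(W\mid\xi,y_{<t})}{j}\le\frac{\Delta(W\mid y_{<t})+c}{j}.
\end{equation}
The left sides of \eqref{eq:pin1} and \eqref{eq:pin2} add up to $\E[\KL(\law(y_t\mid W,y_{<t})\|p_t)]$. This quantity also equals $I(W;y_t\mid y_{<t})+\kappa_t$. Together with \eqref{eq:W}, we obtain
\[
I(R_{s+1};y_t\mid y_{<t})+\kappa_t\le\frac{J_t}{a-t+1}+\frac{2c}{s-t+1}.
\]
Summing over $t\le s$ and using the chain rule yields
\[
J_{s+1}+\sum_{t=1}^s\kappa_t\le F_s:=2c\log(em)+\sum_{t=1}^s\frac{J_t}{a-t+1}.
\]
We have $J_1=0$. For $s\ge2$ we have $J_s\le F_{s-1}$, and hence $F_s\le\frac{a-s+2}{a-s+1}F_{s-1}$. The product telescopes to $F_k\le\frac{a}{a-k+1}F_1\le4c\log(em)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
By adding constant queries, we may assume that there are exactly $K$ complete epochs. The \emph{pool} is the set of indices that are still to be read in the current epoch. Divide each epoch into phases: a phase that starts with a pool of $a$ batches has \emph{scale} $a$ and reads $\lceil a/2\rceil$ of them. The scales are $m,\lfloor m/2\rfloor,\ldots,1$, and their number is $L=\lfloor\log_2m\rfloor+1\le1.45\log(em)$.

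Let $Y^+$ be the transcript extended by the pool at the start of every phase, in chronological order. Let $\Hc_t$ be the part of $Y^+$ that precedes $y_t$. We bound $I^+=I(S;Y^+)\ge I(S;Y)$ in two steps.

\medskip
\noindent{\bf Step 1: the chain rule.} Let $A$ be the pool at the start of the phase that contains step $t$. Let $y_t'$ be the answer to $\phi_t$ on a fresh uniform batch from $A$, and let $p_t$ be its law given $(S,\Hc_t)$. Lemma~\ref{lem:two}, applied conditionally on $\Hc_t$, and Jensen's inequality give
\[
I(S;y_t\mid\Hc_t)\le\E[\KL(\law(y_t\mid S,\Hc_t)\|p_t)]+\sqrt{2eq\,I(y_t;y_t'\mid\Hc_t)}.
\]
The first pool of an epoch is independent of $S$ and the past, so it contributes nothing to $I^+$. A later pool $A'\subset A$, revealed after a history $\Hc$, contributes
\[
I(S;A'\mid\Hc)\le\log\binom{|A|}{|A'|}-H(A'\mid S,\Hc).
\]
Given $S$ and the history at the start of a phase, the order of its pool is uniform. By Lemma~\ref{lem:half}, the divergence terms of a phase and the contribution of the next pool sum to at most $4q\log^2(em)$. Therefore
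\begin{equation}\label{eq:chain}
I^+\le4qKL\log^2(em)+\sum_{t=1}^T\sqrt{2eq\,I(y_t;y_t'\mid\Hc_t)}.
\end{equation}

\noindent{\bf Step 2: one scale.} Fix a scale $a$. Assign each index to one of $a$ classes, uniformly and independently of everything else, and let $U$ be the first class. By symmetry and Lemma~\ref{lem:indep},
\begin{equation}\label{eq:share}
\sum_{t=1}^TI(y_t;U,S_U\mid\Hc_t)\le I(Y^+;U,S_U)=I(Y^+;S_U\mid U)\le I^+/a.
\end{equation}
Let $t$ be a step of scale $a$, and fix the value of $\Hc_t$, which determines $A$. The size $|U\cap A|$ is binomial with integer mean $w$, so its median is $w$ \cite{kaas}. Thus the event $|U\cap A|\ge w$ has probability at least $1/2$. Conditioned on this event, a uniform batch from $U\cap A$ is a uniform batch from $A$ that is independent of $(S,y_t)$. So $y_t'$ can then be generated from $(U,S_U)$, and data processing gives
\[
I(y_t;y_t'\mid\Hc_t)\le2I(y_t;U,S_U\mid\Hc_t).
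\]
There are at most $Ka$ steps of scale $a$. By \eqref{eq:share} and the Cauchy--Schwarz inequality, they contribute at most $\sqrt{4eqKI^+}$ to the sum in \eqref{eq:chain}.

\medskip
Adding up the $L$ scales, we get $I^+\le4qKL\log^2(em)+L\sqrt{4eqKI^+}$. Since $I^+$ is finite, this implies
\[
I^+\le8qKL\log^2(em)+4eqKL^2\le35\,qK\log^3(em).
\]
The bound on $\gen$ follows from Lemma~\ref{lem:gen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rr-attack}}\label{app:rr-attack}

\begin{proof}[Proof of Theorem~\ref{thm:rr-attack}]
It suffices to recover the set $\{z_1,\ldots,z_n\}$. Its indicator has empirical mean $1$ and population mean at most $n/2^b\le1/2$.

(a) During one epoch, ask every batch whether it contains a record with a given prefix. This decides whether the prefix occurs in $S$. Starting from the empty prefix, test both one-bit extensions of every prefix that occurs. At most $nb$ prefixes of length less than $b$ occur, so $2nb$ epochs suffice.

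(b) Each position in the epoch always holds the same ordered batch. Read one of its $wb$ bits in each epoch.
\end{proof}

\section{Proofs for Markov Chain Sampling}

For a function $f$ on $[n]$ or $[n]^2$, the mean $\avg f$ and the norms $\|f\|_p$ are taken under the uniform probability measure, and $\|f\|=\|f\|_2$. Densities are also relative to this measure. Assumption~\ref{ass:mc} gives $\|Pf-\avg f\|\le\lambda\|f-\avg f\|\le\lambda\|f\|$, and the same holds for $P^\top$. Once $S$ is fixed, a query is described by its likelihoods $\ell_a(v)=\Pr(\text{the answer is }a\mid\text{the chain is at }v)$. They satisfy $\sum_a\ell_a^2\le\sum_a\ell_a=1$.

\subsection{Proof of Theorem~\ref{thm:collision}}\label{app:collision}

\begin{proof}[Proof of Theorem~\ref{thm:collision}]
Let $\pi_t=\law(y_t\mid S,y_{<t})$. By Lemma~\ref{lem:indep} and the chain rule,
\begin{equation}\label{eq:loo}
I(S;Y)\le\sum_{t=1}^T\sum_{i=1}^n\E[\KL(\pi_t\|Q_{t,i})]
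\end{equation}
for any probability vectors $Q_{t,i}$ that depend only on $(S_{-i},y_{<t})$. We build $Q_{t,i}$ by restarting the chain a short time ago and conditioning it to avoid $i$.

\medskip
\noindent{\bf Step 1: the predictor.} Fix $t$. Let $M=\lceil25\log n\rceil+1$ and $r=\max\{1,t-M\}$, and condition on $(S,y_{<r})$. Let $f$ be the conditional density of $i_r$, so that $0\le f\le n$ and $\|f\|^2\le n$. For a word $x\in[q]^{t-r}$ and $a\in[q]$, define the following.
\begin{itemize}[leftmargin=*]
\item $\mu(x,a)$ is the probability that $(y_r,\ldots,y_t)=(x,a)$.
\item $\mu_i(x,a)$ is the probability that this happens and that $i_r,\ldots,i_t$ all differ from $i$.
\item $\nu_i(x,a)$ is defined like $\mu_i(x,a)$, with the same rule for choosing queries, but with $i_r$ uniform.
\end{itemize}
Write $\mu(x)=\sum_a\mu(x,a)$ and $\mu(a\mid x)=\mu(x,a)/\mu(x)$, and likewise for $\mu_i$ and $\nu_i$. A conditional law is taken to be uniform when its denominator vanishes. The numbers $\nu_i(x,a)$ do not involve $z_i$. So for the observed word $x$ we may take
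\[
Q_{t,i}(a)=(1-n^{-2})\,\nu_i(a\mid x)+n^{-2}/q.
\]
Since $Q_{t,i}\ge n^{-3}$, Lemma~\ref{lem:hel} and the triangle inequality for $\hel$ give
\begin{equation}\label{eq:kl-hel}
\KL(\pi_t\|Q_{t,i})\le(2+3\log n)\big(2\hel^2(\mu(\cdot\mid x),\nu_i(\cdot\mid x))+4n^{-2}\big).
\end{equation}

\noindent{\bf Step 2: the cost of avoiding $i$.} Let $\rho_i(x,a)=1-\mu_i(x,a)/\mu(x,a)$ be the posterior probability of a visit to $i$ during the steps $r,\ldots,t$. Set
\[
\Theta_i=\sum_{x,a}\mu(x,a)\rho_i(x,a)^2,\qquad
\varepsilon_i=\sum_x\mu_i(x)\,\hel^2(\mu_i(\cdot\mid x),\nu_i(\cdot\mid x)).
\]
Since $1-\sqrt{1-\rho}\le\rho$, we have
\[
\sum_x\big(\sqrt{\mu(x)}-\sqrt{\mu_i(x)}\big)^2\le\sum_{x,a}\big(\sqrt{\mu(x,a)}-\sqrt{\mu_i(x,a)}\big)^2\le\Theta_i.
\]
Apply the Euclidean triangle inequality to the square roots of the four arrays $\mu(x,a)$, $\mu_i(x,a)$, $\mu_i(x)\nu_i(a\mid x)$ and $\mu(x)\nu_i(a\mid x)$, in this order. The result is
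\begin{equation}\label{eq:triangle}
\sum_x\mu(x)\,\hel^2(\mu(\cdot\mid x),\nu_i(\cdot\mid x))\le\big(2\sqrt{\Theta_i}+\sqrt{\varepsilon_i}\big)^2\le8\Theta_i+2\varepsilon_i.
\end{equation}
A union bound gives $\rho_i\le\sum_{s=r}^t\Pr(i_s=i\mid S,y_{\le t})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Theta}
\sum_{i=1}^n\E[\Theta_i]\le(M+1)^2\gamma.
\end{equation}

\noindent{\bf Step 3: the cost of restarting.} We show that $\varepsilon_i\le n^{-2}$. If $r=1$, then $\mu_i=\nu_i$ and there is nothing to prove. Otherwise the words $x$ have length $M$. We follow the exterior product of the two filters, as in \cite{atar}.

For a word $x$ of length at most $M$, let $\ell_{x,a}$ be the likelihoods of the query asked after the answers $x$, with their value at $i$ set to zero. Define $f_\emptyset=f$, $g_\emptyset=1$ and
\[
f_{xa}=P^\top(\ell_{x,a}f_x),\qquad g_{xa}=P^\top(\ell_{x,a}g_x),\qquad \omega_x=f_x\otimes g_x-g_x\otimes f_x.
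\]
For $|x|=M$ we have $\mu_i(x,a)=\avg{\ell_{x,a}f_x}$ and $\nu_i(x,a)=\avg{\ell_{x,a}g_x}$. Let $D_x=\sum_a|\mu_i(a\mid x)-\nu_i(a\mid x)|\le2$. Then
\[
\mu_i(x)\nu_i(x)D_x=\sum_a\Big|\sum_{a'}\avg{(\ell_{x,a}\otimes\ell_{x,a'})\,\omega_x}\Big|\le\|\omega_x\|.
\]
Since $f\le n$, we have $\mu_i(x)\le n\nu_i(x)$. It follows that $(\mu_i(x)D_x)^2\le2n\|\omega_x\|$, and so
\begin{equation}\label{eq:eps}
\varepsilon_i^2\le\Big(\sum_{|x|=M}\mu_i(x)D_x\Big)^2\le2nq^M\sum_{|x|=M}\|\omega_x\|.
\end{equation}

Put $\eta_{xa}=(\ell_{x,a}\otimes\ell_{x,a})\,\omega_x$, so that $\omega_{xa}=(P^\top\otimes P^\top)\eta_{xa}$ and $\|\omega_{xa}\|\le\|\eta_{xa}\|$. Let $x$ be nonempty. The function $\eta_x$ is antisymmetric. It is therefore the orthogonal sum of a function $b\otimes1-1\otimes b$ with $\avg b=0$ and a function whose row and column means vanish. Applying $P^\top\otimes P^\top$ gives $\omega_x=\omega'+\omega''$, where $\omega'=c\otimes1-1\otimes c$ with $c=P^\top b$, and
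\[
\sqrt2\,\|c\|\le\lambda\|\eta_x\|,\qquad\|\omega''\|\le\lambda^2\|\eta_x\|.
\]
Any two functions satisfy $\|u\otimes u'-u'\otimes u\|\le\sqrt2\,\|u\|\|u'\|$. Using $\sum_a\ell_{x,a}^2\le1$ and the Cauchy--Schwarz inequality, we get
\[
\sum_a\|\eta_{xa}\|\le\sqrt2\sum_a\|\ell_{x,a}c\|\,\|\ell_{x,a}\|+\sqrt q\,\|\omega''\|\le(\lambda+\sqrt q\,\lambda^2)\|\eta_x\|\le\frac{0.7}{q}\|\eta_x\|,
\]
where the last step uses $\lambda\le1/(2q)$. For the first letter, $\sum_a\|\eta_a\|\le\sqrt q\,\|\omega_\emptyset\|\le\sqrt{2qn}$. Substituting these bounds into \eqref{eq:eps} gives
\[
\varepsilon_i^2\le(2qn)^{3/2}\,0.7^{M-1}\le3n^3\cdot n^{-8.9}\le n^{-4}.
\]

Finally, \eqref{eq:kl-hel}, \eqref{eq:triangle} and \eqref{eq:Theta} show that the inner sum in \eqref{eq:loo} is $\O((M^2\gamma+1/n)\log n)$. The theorem follows because $\gamma\ge1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mc}}\label{app:mc}

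\begin{proof}[Proof of Theorem~\ref{thm:mc}]
By Theorem~\ref{thm:collision} and Lemma~\ref{lem:gen}, it is enough to prove the two bounds on $\gamma$. Fix $S$ and $s\le t$.

\medskip
We begin with part (a). Let $\sigma=\log q/\log\lambda^{-2}<1/2$, so that $\theta(\lambda^{-2})=2/(1+\sigma)$. The chain is at exactly one record at step $s$, so the posterior probabilities of the records sum to one. The sum of their squares is thus at most their maximum. It therefore suffices to bound $\Pr(\hat v=i_s)$ for an arbitrary guess $\hat v=\hat v(y_{\le t})$.

\medskip
\noindent{\bf Step 1: answers from step $s$ onward.} Consider any adaptive strategy with a fixed number of queries. Let $g_x(v)$ be the probability of the answer word $x$ when its first query is evaluated at $v$. Then $\sum_xg_x=1$. For a prefix $x'$, let $g^{x'}$ denote the corresponding functions of the strategy that remains after the answers $x'$. Thus $g_{ax}=\ell_a\,Pg^a_x$.

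We claim that $\sum_x\|Pg_x\|\le2$ for every strategy. This is clear when there are no queries. By induction on their number,
\[
\sum_{a,x}\|Pg_{ax}\|\le\sum_{a,x}\big(\avg{g_{ax}}+\lambda\|Pg^a_x\|\big)\le1+2q\lambda\le2.
\]
Let $k=1+\lceil\log n/\log\lambda^{-2}\rceil$, so that $\sqrt n\,\lambda^{k-1}\le1$ and $q^k\le q^2n^\sigma$. If $x=x'x''$ with $|x'|=k$, then bounding the first $k$ likelihoods by one gives $g_x\le P^kg^{x'}_{x''}$. Since $\|\cdot\|_\infty\le\sqrt n\,\|\cdot\|$, we obtain
\begin{equation}\label{eq:future}
\sum_x\|g_x\|_\infty\le\sum_{x',x''}\Big(\avg{g^{x'}_{x''}}+\sqrt n\,\lambda^{k-1}\|Pg^{x'}_{x''}\|\Big)\le3q^k\le3q^2n^\sigma.
\end{equation}
The final bound holds trivially if the strategy has fewer than $k$ queries.

Apply \eqref{eq:future} to the strategy that the analyst uses during the steps $s,\ldots,t$ after the answers $y_{<s}$. Let $c_{y_{<s}}(v)$ be the sum of $g_x(v)$ over the words $x$ that lead to the guess $v$. With $\alpha=n^{\sigma-1}$, we have
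\[
\Pr(\hat v=i_s)=\E[c_{y_{<s}}(i_s)],\qquad0\le c_{y_{<s}}\le1,\qquad\avg{c_{y_{<s}}}\le3q^2\alpha.
\]

\noindent{\bf Step 2: answers before step $s$.} Let $f_r$ be the density of $i_r$ given $y_{<r}$. Then $f_1=1$ and
\[
\E\big[\|f_{r+1}\|\bigm|y_{<r}\big]=\sum_a\|P^\top(\ell_af_r)\|\le1+\lambda\sqrt q\,\|f_r\|.
\]
Hence $\E\|f_r\|\le2$ for all $r$. Let $j_0=\log(1/\alpha)/\log(q\lambda^{-2})$ and $j=\lceil j_0\rceil$, and note that $q^{j_0}\alpha=\lambda^{2j_0}=\alpha^{1/(1+\sigma)}$.

Suppose first that $s>j$. Given $y_{<s-j}$, let $\bar c$ be the pointwise maximum of $c_{y_{<s}}$ over the $q^j$ values of the next $j$ answers. Then $\|\bar c\|^2\le\avg{\bar c}\le3q^{j+2}\alpha$, and therefore
\[
\Pr(\hat v=i_s)\le\E\avg{f_{s-j}\,P^j\bar c}\le3q^{j+2}\alpha+2\lambda^j\sqrt{3q^{j+2}\alpha}\le(3q^3+2\sqrt3\,q)\,\alpha^{1/(1+\sigma)}.
\]
The last step uses $j_0\le j\le j_0+1$ and $q\lambda^2<1$. If $s\le j$, take the maximum over all values of $y_{<s}$ instead. Since $i_s$ is uniform, the same bound holds without the second term. Part (a) follows because $2\sqrt3\,q\le q^3$ and $\alpha^{1/(1+\sigma)}=n^{1-\theta(\lambda^{-2})}$.

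\medskip
We now prove part (b). We regard the noise as part of the query. Fix $y_{\le t}$, and let $\ell^{(r)}$ be the likelihood of the observed answer at step $r$. It takes values in $[1/(2q),1]$. The posterior density of $i_s$ is proportional to $f_s\ell^{(s)}g_s$, where $f_1=g_t=1$ and
\[
f_{r+1}=\frac{P^\top(\ell^{(r)}f_r)}{\avg{\ell^{(r)}f_r}},\qquad g_{r-1}=\frac{P(\ell^{(r)}g_r)}{\avg{\ell^{(r)}g_r}}.
\]
All $f_r$ and $g_r$ are nonnegative with mean one. The matrix $P-\frac1n\mathbf 1\mathbf 1^\top$ and its transpose have norm at most $\lambda$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, their norm on $L^4$ is at most $\sqrt{2\lambda}\le1/(6q)$. Hence $\|f_{r+1}-1\|_4\le\|f_r\|_4/3$, and induction gives $\|f_s-1\|_4\le1/2$. In the same way $\|g_s-1\|_4\le1/2$.

It follows that $\avg{f_sg_s}\ge3/4$ and $\|f_sg_s\|\le9/4$. The posterior density is at most $2q\,f_sg_s/\avg{f_sg_s}$, so its $L^2$ norm is at most $6q$. This gives $\gamma\le36q^2/n$.
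\end{proof}

\subsection{Proof of Theorem~\ref{thm:mc-attack}}\label{app:mc-attack}

\begin{proof}[Proof of Theorem~\ref{thm:mc-attack}]
Let $k\ge0$ be the largest integer with $qd^k\le n/400$, and let $j\ge0$ be the largest integer with $q^k(qd)^j\le n/400$. Put
\[
p=q^{j+k}/n\le1/400,\qquad M=\lceil128\,n\log n/p\rceil,\qquad \mu=Mp/n\ge128\log n.
\]
Let $\D$ be uniform on $\{0,1\}^M$. The analyst runs $M$ trials of $j+k+1$ consecutive steps each. For every address $v$ it keeps a list $A_v\subseteq[M]$ of coordinates on which it believes $z_v$ to equal $1$.

\medskip
\noindent{\bf Step 1: one trial.} Denote the positions of the chain during trial $h$ by $v_{-j},\ldots,v_0,\ldots,v_k$. For $r\le0$, let $V_r$ be the support of row $v_r$ of $P^{|r|}$. For $r>0$, let $V_r$ be the support of column $v_r$ of $P^r$. The set $V_r$ is determined by $v_r$, contains $v_0$, and has at most $d^{|r|}$ elements.

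The analyst draws a fresh uniformly random table $\tau:[q]^{j+k}\to[n]$ and collects one digit at each offset $r\ne0$. Call a word $c\in[q]^{j+k}$ \emph{plausible} at offset $r$ if it begins with the digits collected so far and $\tau(c)\in V_r$. The queries are as follows.
\begin{itemize}[leftmargin=*]
\item At an offset $r\ne0$, return the next digit of the lexicographically first plausible word, or $1$ if there is none.
\item At offset $0$, return ``yes'' if some word is plausible and coordinate $h$ of $z_{v_0}$ equals $1$. Otherwise return ``no''.
\end{itemize}
The collected digits form a word $\hat c$. If the answer at offset $0$ was ``yes'', the analyst adds $h$ to $A_{\tau(\hat c)}$. We call this entry \emph{correct} if $\tau(\hat c)=v_0$, and \emph{wrong} otherwise.

Condition on the whole path of the chain. For a word $c$, let $\mathcal E_c$ be the event that $\tau(c)=v_0$ and that, for each offset $r$, no other word which agrees with $c$ on the digits due before $r$ is mapped into $V_r$. There are at most $q^{k+|r|}$ such words for $r\le0$, and at most $q^{k-r+1}$ for $r>0$. Since $d\ge2q$, the second requirement fails with probability at most
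\[
\frac1n\sum_{r=0}^jq^k(qd)^r+\frac1n\sum_{r=1}^kq^{k-r+1}d^r\le\frac{2q^k(qd)^j+2qd^k}{n}\le\frac1{100},
\]
and it is independent of $\tau(c)$. On $\mathcal E_c$, the word $c$ is the only plausible word at every offset, so $\hat c=c$. The events $\mathcal E_c$ are therefore disjoint, and their union has probability at least $0.99p$.

This union is contained in the event that $v_0$ lies in the image of $\tau$. The latter event has probability at most $p$ and is necessary for a ``yes''. Hence a trial makes a wrong entry with probability at most $p/100$, and a correct entry with probability at least $0.99p/2\ge p/4$. Given the path, the trials are independent, because they use different tables and different coordinates.

\medskip
\noindent{\bf Step 2: the test.} Let $N_v$ be the number of trials with $v_0=v$. By stationarity $\E[N_v]=M/n$. The indicators of visits to $v$ that are $r$ steps apart have covariance at most $\lambda^r/n$, so $\mathrm{Var}(N_v)\le3M/n$. The number of correct entries in $A_v$ stochastically dominates a $\mathrm{Bin}(N_v,p/4)$ variable, which has mean $\mu/4$ and variance at most $\mu/4+3\mu/16\le\mu/2$. By Chebyshev's inequality, $A_v$ has fewer than $\mu/8$ correct entries with probability at most $32/\mu\le0.04$.

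The expected total number of wrong entries is at most $\mu n/100$. So the expected fraction of lists with more than $\mu/24$ wrong entries is at most $0.24$.

Set $\psi(z)=1$ if there is a list $A_v$ with $|A_v|\ge\mu/8$ such that $z$ equals $1$ on at least three quarters of $A_v$. Set $\psi(z)=0$ otherwise. If $A_v$ has at least $\mu/8$ correct entries and at most $\mu/24$ wrong ones, then $\psi(z_v)=1$. The expected empirical mean of $\psi$ is thus at least $0.72$. By Hoeffding's inequality and a union bound, its population mean is always at most $ne^{-\mu/64}\le1/n$. Hence the analyst overfits.

\medskip
\noindent{\bf Step 3: the number of queries.} Let $\sigma=\log q/\log d\le1$, so that $q=d^\sigma=(qd)^{\sigma/(1+\sigma)}$ and $\theta(d)=2/(1+\sigma)$. By the maximality of $k$ and $j$,
\[
q^k\ge\Big(\frac{n}{400qd}\Big)^{\sigma}\ge\frac{n^\sigma}{400q^2},\qquad
q^j\ge\frac1q\Big(\frac{n}{400q^k}\Big)^{\frac{\sigma}{1+\sigma}}.
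\]
These give $q^{j+k}\ge n^{2\sigma/(1+\sigma)}/(8000q^3)$. Since $j+k=\O(\log n)$, the number of queries is
\[
(j+k+1)M=\O\Big(\frac{n^2\log^2n}{q^{j+k}}\Big)=\O\big(q^3n^{\theta(d)}\log^2n\big).\qedhere
\]
\end{proof}

\end{document}
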